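# How Much Epistasis Can Hide from Low-cardinality Probes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A function on strings over $M$ symbols fits a linkage hypergraph exactly if all its restrictions to two symbols per position do. We ask what happens when the fit is only approximate. Fix a hypergraph of order at most $k$, and suppose that every restriction to $q$ symbols per position, $2\le q\le M$, fits it with uniform error at most $\varepsilon$. We prove that the whole function fits it with error $O(\varepsilon\log M/\log q)$ for $k=1$ and $O_k(\varepsilon(M/q)^{k-1})$ for $k\ge2$, whatever the string length. For complete hypergraphs and sufficiently long strings, both bounds are optimal up to factors depending only on $k$. Consequences include a Kalton–Roberts theorem with the optimal order of growth in the alphabet size, and a limit on the discretization of continuous problems.

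**General Terms:** Theory

**Keywords:** epistasis, linkage hypergraph, high-cardinality probe, discretization, uniform approximation

## 1. BACKGROUND AND MOTIVATION

Heckendorn and Wright [8] detect linkage in binary functions with probes, which are signed sums of function values. Zhou, Sun and Heckendorn [13] extended probes to $M$ symbols. They closed by asking how well the linkage hypergraph of a discretized function approximates the original one.

For exact linkage, two symbols per position reveal every hyperedge, because a nonzero mixed difference uses no more. But exact linkage is fragile: an arbitrarily small perturbation makes every set a hyperedge. For optimization, it matters more whether $f$ is *close* to a function with a given linkage. If the uniform error is $\varepsilon$, then optimizing the model optimizes $f$ to within $2\varepsilon$. So we ask:

> If every low-cardinality discretization of $f$ nearly fits a linkage hypergraph, how badly can $f$ itself fail to fit it?

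Uniform approximation by sums of functions of fewer variables goes back to Diliberto and Straus [4]. Golomb's formula, proved by Ismailov [9], expresses the additive error through cycles that may use arbitrarily many symbols. Our question concerns the loss when their number is limited.

The closest earlier result is due to Kalton and Roberts [11]: a nearly modular binary function is nearly additive, with a constant independent of the length (see also [7]). Applying it once per symbol gives a bound linear in $M$. Brudnyi and Kalton [3] studied the analogous constants for polynomials on convex bodies. These grow with the dimension already for quadratics on a cube. Becker et al. [2] obtained dimension-free discretizations of the norm of a function already known to have low degree. Local-to-global theorems for Hamming distance appear in [1, 5, 6]. We know of no earlier determination of the loss considered here.

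We show that the worst loss over all lengths has order $\log M/\log q$ for additive models and $(M/q)^{k-1}$ for models of fixed order $k\ge2$. Section 2 fixes notation, and Section 3 proves three polynomial inequalities. Section 4 gives the upper bounds, and Sections 5 and 6 construct matching functions. Section 7 discusses limitations and continuous problems.

## 2. NOTATIONS

Throughout, $2\le q\le M$. The positive constants $c_k,C_k$ depend only on $k$ and may change between occurrences.

1. $\widetilde M=\{0,\dots,M-1\}$, and $f:\widetilde M^L\to\mathbb R$.

2. A **hypergraph** $G$ is a nonempty family of sets of positions, closed under subsets. Its **order** is the largest size of a member. $\mathcal F_G$ is the space of sums $\sum_{e\in G}g_e$, where $g_e$ depends only on the positions in $e$.

3. A **$q$-grid** is a product $D=D_1\times\dots\times D_L$ with $1\le|D_i|\le q$. By a discretization we mean a restriction to a grid.

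4. The **residual** of $f$ and its **$q$-ary residual** are
$$d_G(f)=\min_{g\in\mathcal F_G}\max_{z\in\widetilde M^L}|f(z)-g(z)|,\qquad d_G^q(f)=\max_{q\text{-grids }D}\ \min_{g\in\mathcal F_G}\ \max_{z\in D}|f(z)-g(z)|.$$
If $G$ consists of all sets of size at most $k$, we write $d_k,d_k^q$. The members of $\mathcal F_G$ are then the **$k$-bounded** functions.

5. $K_k(M,q)$ is the least $K$ such that $d_G(f)\le K\,d_G^q(f)$ for all $L$, all $f$, and all $G$ of order at most $k$.

6. An **allele** is a pair $v=(i,a)$ with $a\ne0$, and $X_v(z)=1[z_i=a]$. Each member of $\mathcal F_G$ has a unique expansion in monomials that contain one $X_v$ for each position of a hyperedge. A **polynomial** means such an expansion, and $U^{(j)}$ is the homogeneous part of $U$ of degree $j$.

7. For a set $A$ of alleles, $U|_A$ is obtained by setting the variables outside $A$ to zero. $D(A)$ is the grid with $D_i=\{0\}\cup\{a:(i,a)\in A\}$.

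8. A complex vector $w$ indexed by alleles is **feasible** if $\sum_a|w_{i,a}|\le1$ for every $i$. Put $\|U\|=\max|U(w)|$ over feasible $w$. This norm bounds the values of $U$ on strings, and $\|U|_A\|\le\|U\|$.

Residuals measure the sensitivity of probes. The probes of [13] whose mask supports are not in $G$ have common kernel $\mathcal F_G$. By duality, $d_G(f)$ is therefore the largest response $\sum_z\nu(z)f(z)$ of a combination of these probes with real weights satisfying $\sum_z|\nu(z)|\le1$. The $q$-ary residual is the largest response when $\nu$ must be supported on a $q$-grid.

## 3. HIGH-CARDINALITY POLYNOMIAL ANALYSIS

The first two inequalities use standard arguments. The third is what removes the string length from our bounds.

**THEOREM 1. (Homogeneous Parts)** *If $U$ has degree at most $k$, then $\|U^{(j)}|_A\|\le C_k\max_{D(A)}|U|$.*

PROOF. Write a feasible $w$ supported on $A$ as $\sum_{r=0}^3(\sqrt{-1})^r w^r$, with each $w^r$ nonnegative, feasible and supported on $A$. For $s\in[0,1/4]^4$, the value $U(\sum_rs_rw^r)$ is the mean of $U$ on a random string of $D(A)$ with independent positions. This polynomial in $s$ has four variables and degree at most $k$, so its coefficients are bounded by $C_k\max_{D(A)}|U|$. Evaluate its part of degree $j$ at $s_r=(\sqrt{-1})^r$. □

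**THEOREM 2. (Disjoint Pieces)** *Let $U$ be homogeneous of degree $j\ge1$. If the allele sets $A_1,\dots,A_n$ occupy disjoint sets of positions, then $\sum_r\|U|_{A_r}\|\le\|U\|$.*

PROOF. By rotating a maximizer, choose a feasible $w^r$ supported on $A_r$ with $U(w^r)=\|U|_{A_r}\|$. Let $\zeta_r$ be independent uniform $j$th roots of unity. The vector $\sum_r\zeta_rw^r$ is feasible. Averaging cancels every monomial that meets two pieces, so $\mathbb E\,U(\sum_r\zeta_rw^r)=\sum_rU(w^r)$. □

**THEOREM 3. (Random Deletion)** *Let $U$ be homogeneous of degree $j\ge1$. Let $B$ be a random set of alleles with $\Pr(v\in B)\le\epsilon$ for every $v$; no independence is assumed. Then*
$$\mathbb E\,\|U|_{B^c}\|\ge(1-2j\epsilon)\|U\|.$$

PROOF. Assume $U\ne0$, and choose a feasible $w$ with $U(w)=\|U\|$. Put $\gamma_v=w_v\,\partial_vU(w)/U(w)$.

Multiplying $w_v$ by $\zeta$, where $|\zeta|\le1$, preserves feasibility and multiplies $U(w)$ by $1-\gamma_v+\gamma_v\zeta$. Hence $|1-\gamma_v|+|\gamma_v|\le1$, which forces $\gamma_v\in[0,1]$. Euler's identity gives $\sum_v\gamma_v=j$.

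Let $w^{B,\zeta}$ be $w$ with its coordinates in $B$ multiplied by $\zeta$, and set
$$h(\zeta)=1-\mathbb E\,U(w^{B,\zeta})/U(w).$$
This polynomial has nonnegative real part on the unit disc. Also $h(1)=0$ and $|h'(1)|=\sum_v\gamma_v\Pr(v\in B)\le j\epsilon$. Harnack's inequality gives
$$\operatorname{Re}h(0)\le\frac{1+s}{1-s}\operatorname{Re}h(s)\qquad(0<s<1).$$
Letting $s\to1$ yields $\operatorname{Re}h(0)\le2j\epsilon$. Since $U(w^{B,0})=U|_{B^c}(w)$, the result follows. □

## 4. FROM LOCAL MODELS TO A GLOBAL MODEL

We average local models over the offspring of a growing population. Recombining many sparse pieces into one string is an idea found in [11], where it is carried out with concentrators.

### 4.1 Local Models and Profiles

Let $G$ have order at most $k$, and assume $d_G^q(f)\le1$. Call an allele set $A$ **admissible** if it has at most $q-1$ alleles per position. For each such $A$, choose $g_A\in\mathcal F_G$ within $1$ of $f$ on $D(A)$.

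Fix $1\le j\le k$ and put $\Omega(A)=g_A^{(j)}|_A$. Since $|g_A-g_{A'}|\le2$ on $D(A\cap A')$, Theorem 1 gives a constant $\Gamma=\Gamma(k)$ with
$$\|(\Omega(A)-\Omega(A'))|_{A\cap A'}\|\le\Gamma.\tag{1}$$

Split the nonzero symbols into $\ell$ classes of size at most $q-1$. A **block** is the set of alleles at one position whose symbols lie in one class. An **individual** is a union of one block per position, and a **fragment** is a union of at most one block per position. Individuals are admissible, and every string lies in $D(x)$ for some individual $x$.

A **profile** $p$ gives each position a probability distribution on its blocks. Define a homogeneous polynomial $Q^p\in\mathcal F_G$ of degree $j$, one coefficient at a time. Given a monomial, form an individual $y$ by taking the blocks that contain its alleles and drawing the other positions independently from $p$. Its coefficient in $Q^p$ is its expected coefficient in $\Omega(y)$.

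**THEOREM 4. (Profile Comparison)** *Let $u^1,\dots,u^n$ be fragments and let $\theta>0$. Suppose that profiles $p,p'$ satisfy*
$$\min(p_V,p'_V)\ge\theta\,\#\{r:V\subseteq u^r\}$$
*for every block $V$. Then $\sum_r\|(Q^p-Q^{p'})|_{u^r}\|\le\Gamma\theta^{-j}$.*

PROOF. We couple individuals $y\sim p$ and $y'\sim p'$, independently across positions. A position receives at most one label. For each $r$ such that $u^r$ has a block there, it receives label $r$ with probability $\theta$, and both individuals then take that block. If it receives no label, their blocks are drawn from the remaining masses of $p$ and $p'$. These masses are nonnegative by hypothesis.

Let $A_r$ be the part of $u^r$ at the positions labelled $r$. A monomial of degree $j$ in $u^r$ lies in $A_r$ with probability $\theta^j$. Conditioning on this leaves the other positions unaffected. Therefore
$$\mathbb E\,(\Omega(y)-\Omega(y'))|_{A_r}=\theta^j(Q^p-Q^{p'})|_{u^r}.$$
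The sets $A_r$ lie in $y\cap y'$ and occupy disjoint positions. Take norms, sum over $r$, and apply Theorem 2 and (1). □

### 4.2 Properties of Populations

Fix a distribution $\pi$ on individuals and draw $x^1,x^2,\dots$ independently from it. Let $p^n$ be the profile of block frequencies among the first $n$ individuals, and put $Q_n=Q^{p^n}$. Then $Q_1|_{x^1}=\Omega(x^1)$. Define
$$\delta_n=\mathbb E\,\|\Omega(x^1)-Q_n|_{x^1}\|,\qquad\text{so that }\delta_1=0.$$

**THEOREM 5. (Population Growth)**

1. *$\delta_{2n}\le\delta_n+\Gamma2^jn^{j-1}$.*
2. *If $j=1$, the classes are singletons, and $2\le b\le q-1$, then $\delta_{bn}\le\delta_n+2\Gamma$.*

PROOF. For part 1, apply Theorem 4 to $p^n,p^{2n}$ and $x^1,\dots,x^n$ with $\theta=1/(2n)$. The $n$ summands have equal expectations, so $\mathbb E\|(Q_n-Q_{2n})|_{x^1}\|\le\Gamma(2n)^j/n$.

For part 2, arrange the first $bn$ individuals in an array $x^{r,s}$, $r\le n$, $s\le b$, with $x^{r,1}=x^r$. Condition on the array. At each position $i$, independently choose a uniform row $r(i)$ and column $s(i)$. At that position:

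- $y$ takes the allele of $x^{r(i),1}$;
- $y'$ takes the allele of $x^{r(i),s(i)}$;
- $A$ takes the alleles of the whole row $r(i)$.

Then $y\sim p^n$ and $y'\sim p^{bn}$, and the admissible set $A$ contains both.

Define a linear form $R^{r,s}$ on the alleles of $x^{r,s}$. Its coefficient at the allele in position $i$ is the expected coefficient of that allele in $\Omega(A)$, given $r(i)=r$.

Restrict $(\Omega(y)-\Omega(A))|_y$ to the positions with $r(i)=r$. The expectation is $(Q_n|_{x^{r,1}}-R^{r,1})/n$. Similarly, restrict $(\Omega(y')-\Omega(A))|_{y'}$ to the positions with $(r(i),s(i))=(r,s)$. Since $A$ does not depend on the chosen columns, the expectation is $(Q_{bn}|_{x^{r,s}}-R^{r,s})/(bn)$. Theorem 2 and (1) give
$$\sum_r\|Q_n|_{x^{r,1}}-R^{r,1}\|\le\Gamma n,\qquad \sum_{r,s}\|Q_{bn}|_{x^{r,s}}-R^{r,s}\|\le\Gamma bn.$$
Now average over the array. By symmetry, every summand has expectation at most $\Gamma$. The triangle inequality through $R^{1,1}$ completes the proof. □

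The population can stop growing once its size reaches the number of classes.

**THEOREM 6. (Stopping Size)** *If $n\ge\ell$, there is a nonrandom homogeneous $Q^*\in\mathcal F_G$ of degree $j$ with*
$$\mathbb E_{x\sim\pi}\|\Omega(x)-Q^*|_x\|\le2\delta_n+2\Gamma(8j)^jn^{j-1}.$$

PROOF. Let $\pi_V=\Pr(V\subseteq x^1)$. Define the profile $p^*_V=(\pi_V+1/\ell)/2$, and put $Q^*=Q^{p^*}$. Let $B$ be the union of the blocks with $p^n_V>8jp^*_V$.

Theorem 4 applies to $p^n,p^*$ and the fragments $x^r\setminus B$, $r\le n$, with $\theta=1/(8jn)$. By symmetry,
$$\mathbb E\|(Q_n-Q^*)|_{x^1\setminus B}\|\le\Gamma(8j)^jn^{j-1}.$$
Thus $U=\Omega(x^1)-Q^*|_{x^1}$ satisfies
$$\mathbb E\|U|_{B^c}\|\le\delta_n+\Gamma(8j)^jn^{j-1}.$$

Conditioning on $x^1$ fixes $U$, and
$$\mathbb E[p^n_V\mid x^1]\le1/n+\pi_V\le2p^*_V.$$
By Markov's inequality, each allele lies in $B$ with conditional probability at most $1/(4j)$. Theorem 3 gives $\mathbb E\|U\|\le2\,\mathbb E\|U|_{B^c}\|$. □

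**THEOREM 7. (Length-free Upper Bound)** *$K_1(M,q)\le C_1\log M/\log q$, and $K_k(M,q)\le C_k(M/q)^{k-1}$ for $k\ge2$.*

PROOF. By scaling, it suffices to bound $d_G(f)$ when $d_G^q(f)\le1$. We first bound the right side of Theorem 6 by a number $\kappa$ of the claimed order, for all $\pi$ and all $j\le k$.

- For $k\ge2$, take $\ell=\lceil(M-1)/(q-1)\rceil\le3M/q$ and a power of two $n\in[\ell,2\ell)$. Theorem 5(1) gives $\delta_n\le\Gamma2^k\sum_{2^s<n}2^{s(k-1)}\le C_kn^{k-1}$.
- For $k=1$, take singleton classes, $b=\max(2,q-1)$, and $n=b^t$ with $t=\lceil\log_bM\rceil$. Use Theorem 5(1) if $q=2$ and Theorem 5(2) otherwise. Then $\delta_n\le2\Gamma t\le6\Gamma\log M/\log q$.

The finitely many functions $Q\mapsto\|\Omega(x)-Q|_x\|$ are convex. The minimax theorem therefore gives
$$\inf_Q\max_x\|\Omega(x)-Q|_x\|=\max_\pi\inf_Q\mathbb E_{x\sim\pi}\|\Omega(x)-Q|_x\|\le\kappa,$$
where $Q$ ranges over the homogeneous members of $\mathcal F_G$ of degree $j$. For each $j$, choose such a polynomial with maximum error at most $2\kappa$. Let $g$ be their sum plus $f(0,\dots,0)$.

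Any string $z$ lies in some $D(x)$. There $|f(z)-g_x(z)|\le1$, and the constant terms of $g_x$ and $g$ differ by at most $1$. Hence $|f(z)-g(z)|\le2+2k\kappa$. □

## 5. HIDDEN EPISTASIS FOR ADDITIVE MODELS

Entropy is a classical source of nearly linear functions [12, 3]. Here it also gives the correct dependence on $q$.

**THEOREM 8. (Entropy Landscape)** *Let $L=M$, and let $f(z)$ be the entropy, in nats, of the symbol frequencies $p_z$ of $z$. Then $d_1(f)\ge\frac12\ln M$ and $d_1^q(f)\le\frac12\ln q$.*

PROOF. The $M$ constant strings have value $0$, and the $M$ cyclic shifts of $(0,\dots,M-1)$ have value $\ln M$. Every additive function has the same mean on both families. This proves the first bound.

Given a $q$-grid $D$, put $\mu(a)=\#\{i:a\in D_i\}/(qL)$. Then $\sum_a\mu(a)\le1$, and $p_z\le q\mu$ for $z\in D$. On $D$, the additive function $g(z)=-L^{-1}\sum_i\ln\mu(z_i)$ satisfies
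$$g(z)-f(z)=\sum_ap_z(a)\ln\frac{p_z(a)}{\mu(a)}\in[0,\ln q].$$
Subtract $\frac12\ln q$ from $g$. □

**COROLLARY 9. (High-cardinality Kalton–Roberts Theorem)** *Suppose that*
$$|f(x)+f(y)-f(x')-f(y')|\le\varepsilon$$
*whenever the strings $x',y'$ arise from $x,y$ by exchanging their symbols on some set of positions. Then $d_1(f)\le C\varepsilon\log M$ for an absolute constant $C$. The order $\log M$ is optimal, already for $L=M$.*

PROOF. Kalton and Roberts [11] proved that a set function satisfying
$$|f(S)+f(T)-f(S\cup T)-f(S\cap T)|\le\varepsilon\quad\text{for all }S,T$$
is within $45\varepsilon$ of an additive function with a constant term (this formulation is in [7]). The hypothesis holds on every $2$-grid, so $d_1^2(f)\le45\varepsilon$ and Theorem 7 applies. The entropy landscape satisfies the hypothesis with $\varepsilon=4d_1^2(f)\le2\ln2$. □

## 6. HIDDEN EPISTASIS FOR HIGHER-ORDER MODELS

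Both constructions below place signed peaks at $N=(LM)^k+1$ distinct strings, called **words**. The space of $k$-bounded functions has dimension at most $(LM)^k$, so some nonzero weighting $\nu$ of the words annihilates it. Choose signs with $\epsilon_x\nu(x)=|\nu(x)|$. Pairing $f-g$ with $\nu$ shows that, for $a>0$,
$$f(x)=a\epsilon_x\text{ on all words}\quad\Longrightarrow\quad d_k(f)\ge a.\tag{2}$$
Write $n_x(z)$ for the number of positions where $x$ and $z$ agree.

The first construction averages cutoffs over many scales, in the spirit of Kalton and Peck [10].

**THEOREM 10. (Long Strings)** *Let $k\ge2$. For all $L$ sufficiently large in terms of $k,M,q$, some $f$ satisfies*
$$d_k(f)\ge2^{-k},\qquad d_k^q(f)\le3(4q/M)^{k-1}.$$

PROOF. Put $\rho=q/M$, $\beta=(4\rho)^{k-1}$, $h=4M^2$ and $R=\lceil2h/\beta\rceil$. Choose $\eta_1,\dots,\eta_R\in(0,1/4]$ successively so that, with $s_r=\lceil2/\eta_r^2\rceil$,
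$$(s_1+\dots+s_{r-1})\,\eta_r^k\le\beta.\tag{3}$$
Let $T=\sum_rs_r$ and $\eta=\min_r\eta_r$. None of these numbers depends on $L$.

*The words.* Draw the words independently and uniformly. We require that, for every set $J$ of at most $T$ words, each pattern in $\widetilde M^J$ occurs at a fraction $(1\pm\eta)M^{-|J|}$ of the positions. There are polynomially many requirements in $L$, and each fails with exponentially small probability. For large $L$ we may therefore fix words that meet them all. In particular, the words are distinct.

Write $\mathbb E_i$ for the average over positions. For a nonnegative function of the symbols of at most $T$ words, $\mathbb E_i$ is at most twice the expectation under independent uniform symbols.

*The function.* Put $t_x(z)=n_x(z)/L-1/M$, and define
$$f_r(z)=\sum_x\epsilon_x\,t_x(z)^k\,1[|t_x(z)|>\eta_r],\qquad f=\frac1R\sum_{r=1}^Rf_r.$$
Distinct words satisfy $|t_x(x')|\le\eta$. Thus $f(x)=\epsilon_x(1-1/M)^k$ on the words, and (2) gives $d_k(f)\ge2^{-k}$.

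For $|J|\le T$ and a unit vector $c\in\mathbb R^J$, put
$$Y_c(i,a)=\sum_{x\in J}c_x\,(1[x_i=a]-1/M).$$
Under independent uniform symbols, its second moment is at most $1/M$, and its fourth moment is at most $1/M+3/M^2\le4/M$. Taking $c$ parallel to $(t_x(z))_{x\in J}$ gives
$$\sum_{x\in J}t_x(z)^2=(\mathbb E_iY_c(i,z_i))^2\le\mathbb E_iY_c(i,z_i)^2\le\sum_a\mathbb E_iY_c(i,a)^2\le2.\tag{4}$$
Consequently, fewer than $s_r$ words contribute to $f_r(z)$, and $|f_r(z)|\le2$.

*Heavy sets.* Fix a $q$-grid $D$. Call a set $J$ of words **heavy** if $\sum_{x\in J}|t_x(z)|^k>\beta$ for some $z\in D$. We claim that there are no $h$ disjoint heavy sets of total size at most $T$.

Suppose there are. For each such $J$ and its witness $z$, either $\sum_{x\in J}t_x(z)^2>4\rho$, or some $x\in J$ has $|t_x(z)|>4\rho$. In the first case put $Z_J=Y_c^2$, with $c$ as in (4). In the second case $t_x(z)>4\rho$, because $t_x\ge-1/M$, and we put $Z_J(i,a)=1[x_i=a]$. In both cases $Z_J\ge0$ and
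$$\mathbb E_i\sum_{a\in D_i}Z_J(i,a)>4\rho.$$

Let $Z$ be the sum of these $h$ functions. Under independent uniform symbols and for fixed $a$, the summands are independent, with means at most $1/M$ and variances at most $4/M$. In that model,
$$\mathbb E\max_aZ(a)\le\frac hM+\Big(\sum_a\operatorname{Var}Z(a)\Big)^{1/2}\le\frac hM+2\sqrt h=\frac{2h}M.$$
For the actual words this gives the contradiction
$$4\rho h<q\,\mathbb E_i\max_aZ(i,a)\le4qh/M=4\rho h.$$

*The model on $D$.* Start with $W=\emptyset$ and process $r=1,\dots,R$.

- If some heavy set of size at most $s_r$ is disjoint from $W$, add it to $W$ and put $g_r=0$. The error $|f_r-g_r|$ is at most $2$. By the claim, this happens fewer than $h$ times.
- Otherwise put $g_r=\sum_{x\in W}\epsilon_xt_x^k$, which is $k$-bounded. At $z\in D$, the contributing words outside $W$ form a set of size less than $s_r$. That set is not heavy, so it causes error at most $\beta$. By (3), the words of $W$ that do not exceed the cutoff cause error at most $\beta$.

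The average of the $g_r$ is thus within $2\beta+2h/R\le3\beta$ of $f$ on $D$. □

Theorems 7, 8 and 10 together answer our question.

**COROLLARY 11. (Loss from Low Cardinality)** *For all $2\le q\le M$,*
$$\frac{\log M}{\log q}\le K_1(M,q)\le C_1\frac{\log M}{\log q},$$
*and for $k\ge2$,*
$$8^{-k}\Big(\frac Mq\Big)^{k-1}\le K_k(M,q)\le C_k\Big(\frac Mq\Big)^{k-1}.$$

Theorem 10 uses very long strings. The next result shows that length about $M/q$ already suffices, up to a factor $O_k(\log^kM)$.

**THEOREM 12. (Short Strings)** *Let $L>k\ge2$, $\lambda=\max(3,M/(qL))$ and $\Lambda=\ln(LM)/\ln\lambda$. Some $f$ that is not $k$-bounded satisfies*
$$d_k(f)\ge c_k\,\Lambda^{-k}\min(L,M/q)^{k-1}\,d_k^q(f).$$

PROOF. Note that $\Lambda\ge1$. Put $\tau=\lceil6qL/M+(2k+8)\Lambda\rceil$ and $\sigma=6\Lambda$. If $\tau>L/2$, then $\min(L,M/q)\le C_k\Lambda$, and the claim follows from $d_k\ge d_k^q$. So assume $\tau\le L/2$.

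*The words.* Draw the words independently and uniformly. A word $x$ is incident with the **cells** $(i,x_i)$. Fix $s\ge1$ words and $u\ge1$ cells, with at most $q$ cells per position. Their number $I$ of incidences is a sum of independent indicators, with mean at most $sqL/M$. Hence
$$\Pr(I\ge t)\le\lambda^{-t}\exp(\lambda sqL/M)\le\lambda^{-t+s(3qL/M+1)}.$$
For $t=(\tau s+\sigma u)/2$, this is at most $(LM)^{-(k+3)s-3u}$. There are at most $(LM)^{(k+1)s+u}$ choices of words and cells, so the total failure probability is below $1/2$.

The same estimate shows that two given words agree in at least $\tau$ positions with probability at most $(LM)^{-2k-7}$. We may therefore fix words for which always $I<(\tau s+\sigma u)/2$, and all pairwise agreements are below $\tau$.

*The function.* Define
$$f(z)=\sum_x\epsilon_x\left[\binom{n_x(z)}k-\binom{\min(n_x(z),\tau)}k\right].$$
By (2), $d_k(f)\ge\binom Lk-\binom\tau k\ge\frac12\binom Lk$.

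*The model on a grid.* Consider the incidence graph between the words and the cells of a $q$-grid $D$. By the bound on $I$, every nonempty induced subgraph has a word of degree at most $\tau$ or a cell of degree at most $\sigma$. Remove such vertices one at a time. Call an incidence **free** if its word is removed before its cell. Each word has at most $\tau$ free incidences, and each cell has at most $\sigma$ incidences that are not free.

For $z\in D$, let $o_x(z)$ count the agreements of $z$ with $x$ at free incidences. Then $o_x\le\min(n_x,\tau)$ and $\sum_x(n_x-o_x)\le\sigma L$. Both $n_x$ and $o_x$ are additive in $z$, so
$$g=\sum_x\epsilon_x\left[\binom{n_x}k-\binom{o_x}k\right]$$
is $k$-bounded. On $D$,
$$|f-g|\le\sum_x\left[\binom{\min(n_x,\tau)}k-\binom{o_x}k\right]\le\sigma L\binom\tau{k-1}.$$
Thus $d_k(f)\ge c_k\Lambda^{-1}(L/\tau)^{k-1}d_k^q(f)$. Finally, $L/\tau\ge c_k\min(L,M/q)/\Lambda$. □

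## 7. CONCLUSION AND DISCUSSION

Corollary 11 measures what high-cardinality probes add to low-cardinality ones. The two kinds detect the same exact linkage, but their sensitivities can differ. The worst gap is logarithmic against additive models and polynomial against models of any fixed higher order. It stays bounded as the string length grows.

The results are structural. They assume a good fit on every $q$-grid, and the minimax step does not supply an algorithm with few evaluations. We have not optimized the dependence on $k$.

### 7.1 About Discretizing Continuous Problems

Residuals make sense for bounded functions $F$ on $[0,1]^L$. Applying Theorem 7 to each $M$-grid gives
$$d_G^M(F)\le K_k(M,q)\,d_G^q(F)$$
for $G$ of order at most $k$. Doubling the resolution therefore increases the largest visible residual by at most a factor $C_k$, in any dimension. Nevertheless, for $k\ge2$, every resolution fixed in advance can miss a factor of order $L^{k-1}$, even if the grid is placed with full knowledge of the function.

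**COROLLARY 13. (Limit of Finite Resolution)** *For $L>k\ge2$ and every $q\ge2$, there is a continuous $F:[0,1]^L\to\mathbb R$ with $d_k^q(F)\le1$ and $d_k(F)\ge c_kL^{k-1}$.*

PROOF. Apply Theorem 12 with $2q$ in place of $q$ and $M=(2qL)^2$, so that $\Lambda\le3$. After scaling, $d_k^{2q}(f)\le1$ and $d_k(f)\ge c_kL^{k-1}$.

Place symbol $a$ at $a/(M-1)$, and let $F$ be the piecewise multilinear interpolant of $f$. Since $F$ extends $f$, we have $d_k(F)\ge d_k(f)$. The values of $F$ on a $q$-grid are averages of values of $f$ on one $2q$-grid. Interpolation preserves $k$-boundedness, so interpolating the model for that grid gives $d_k^q(F)\le1$. □
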